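# Defending SVMs in Low Doubling Dimension: The Tight Hardness and a Noisy Trimming Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Yang and Huang proved that SVM with outliers is NP-complete, and explained the success of data sanitization by the low doubling dimension of the data. We ask how far low doubling dimension helps the robust optimization problem itself. Suppose the data have doubling dimension $\rho$, diameter $\Delta$ and optimal margin width $h$. Under the randomized Exponential Time Hypothesis, we show that the time needed for a $(1-\epsilon)$-approximation, without removing any extra point, is

$$\exp\Big(\Theta\Big(\rho\,\big(\Delta^2/(\epsilon h^2)\big)^{\rho/(\rho+2)}\Big)\Big)$$

up to polynomial factors. The hidden constants are absolute, and the problem is already NP-hard for $\rho=1$. The optimal algorithm is the familiar alternation between trimming and retraining, with decreasing Gaussian noise and restarts. We also treat the case where only the clean data are low-dimensional. Removing no extra point is then W[1]-hard even for $\rho=1$. If twice as many points may be removed, the above running time is attained again, and the leading factor $\rho$ disappears.

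## 1 Introduction

A poisoning attack corrupts a learning algorithm by inserting a few crafted points into its training set. Support vector machines (SVM) are a well-known target (Biggio et al., 2012). A defender can either **sanitize the data** before training, or **make the training robust** by searching for the $z$ points whose removal leaves the widest margin. The second task is called *SVM with outliers*.

Ding, Yang and Huang (2021) studied both strategies. They showed that SVM with outliers is NP-complete and has no fully polynomial-time approximation scheme unless P = NP. They also showed that DBSCAN sanitizes a dense sample from a domain of low doubling dimension, provided that the poisoning points stay away from the domain. Their hard instances, however, contain a whole orthonormal basis, and so have unbounded doubling dimension. This leaves a question between the two results: **what is the complexity of SVM with outliers on the low-dimensional data for which sanitization is designed?**

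To describe earlier work, write $K=\Delta^2/(\epsilon h^2)$. Ben-David and Simon (2000) obtained polynomial time for fixed $K$, and enumerating core-sets takes time $n^{O(K)}$ (Har-Peled et al., 2007; Gärtner and Jaggi, 2009). If $(1+\delta)z$ points may be removed, sampling violated points takes time $(1+1/\delta)^{O(K)}$ (Ding and Xu, 2015; Ding, 2020). For constant $\epsilon$ and $\delta$, Diakonikolas et al. (2019) proved a nearly matching conditional lower bound for proper learning. They also ruled out fixed-parameter algorithms for $\delta=0$. Lower bounds in terms of the ambient dimension were given by Munteanu et al. (2026). None of these results involves the intrinsic dimension. The usual way to exploit it is to round the data to an $\epsilon h$-net, but enumerating subsets of the net takes time exponential in $(\Delta/(\epsilon h))^\rho$.

The closest results on intrinsic dimension are statistical. If a subset of Hilbert space has covering numbers $O(r^{-\rho})$, its convex hull has entropy $O(r^{-2\rho/(\rho+2)})$ (Ball and Pajor, 1990; Carl, 1997). Mendelson (2001) developed such bounds in learning theory. This is the origin of the exponent in our results. Entropy bounds give no computational lower bound, however, and using them at accuracy $r=\epsilon h$ puts $\epsilon^2$ where we obtain $\epsilon$.

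### 1.1 Our Contributions

Let $t=K^{\rho/(\rho+2)}$. For example, $t=K^{1/3}$ when $\rho=1$, and $t=\sqrt K$ when $\rho=2$. The table omits polynomial factors.

| Low-dimensional part | Points removed | Earlier time | Our time | Our conditional lower bound |
|---|---|---|---|---|
| whole input | $z$ | $n^{O(K)}$ | $2^{O(\rho t)}$ | $2^{\Omega(\rho t)}$ |
| clean data | $z$ | $n^{O(K)}$ | $(z+1)^{O(t)}$ | W[1]-hard at $\rho=1$ |
| clean data | $(1+\delta)z$ | $(1+1/\delta)^{O(K)}$ | $(1+1/\delta)^{O(t)}$ | $2^{\Omega(t)}$ for some fixed $\delta>0$ |

**(i)** Section 3 proves the lower bounds. We split each constraint into two points, and move them in opposite directions to the leaves of a tree. The moves reduce the doubling dimension to any prescribed value, but cancel in the linear dependencies that encode the hard problem. The bound $2^{\Omega(\rho t)}$ holds both for constant accuracy and for constant margin.

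**(ii)** Section 4 gives the algorithms. Alternating between trimming and retraining is a standard defense (Jagielski et al., 2018), which in general finds only a local optimum. We prove that noise and restarts turn it into a global approximation scheme with optimal exponent. For arbitrary poisoning points we use a cutting-plane method under a Gaussian measure. Neither algorithm needs a dense sample, or any distance between the poisoning points and the clean data.

## 2 Preliminaries

The input is a labeled multiset $P=(P^+,P^-)$ of $n$ points in $\mathbb R^d$. For $S\subseteq P$ containing both labels, define

$$D(S)=\{p-q: p\in S^+,\ q\in S^-\},\qquad \operatorname{gap}(u,S)=\min_{x\in D(S)}\langle u,x\rangle .$$

The **margin width** of $S$ is $h(S)=\max_{\|u\|\le1}\operatorname{gap}(u,S)$.

**Definition 1 (SVM with Outliers).** Given an integer $0\le z<\min\{|P^+|,|P^-|\}$, let $h_{opt}$ be the maximum of $h(S)$ over $|S|=n-z$. Such a set $S$ is a $(1-\epsilon)$-approximation if $h(S)\ge(1-\epsilon)h_{opt}$.

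The **one-class** problem is the case where $P^-$ consists of $|P^+|$ copies of the origin. We then specify only $P^+$.

**Definition 2 (Doubling Dimension).** A set $X$ has doubling dimension at most $\rho$ if, for all $p\in X$ and $r>0$, the set $X\cap\mathbb B(p,2r)$ is covered by $2^\rho$ balls of radius $r$ centered in $X$. A labeled set is **$(\rho,\Delta)$-regular** if its diameter is at most $\Delta$ and each class has doubling dimension at most $\rho$.

We assume throughout that $2^\rho\ge2$ is an integer and that $\epsilon\in(0,1/2]$. An algorithm receives $P,z,\rho,\Delta,\epsilon$ and a number $h>0$, under one of two promises.

- **Regular model.** $P$ is $(\rho,\Delta)$-regular and $h\le h_{opt}$. The goal is a $(1-\epsilon)$-approximation.
- **Poisoned model.** Some unknown $(\rho,\Delta)$-regular $C\subseteq P$ has $|C|\ge n-z$ and $h(C)\ge h$. The other points are arbitrary. Given an integer $z'$ with $z\le z'<\min\{|P^+|,|P^-|\}$, the goal is a set of $n-z'$ points of width at least $(1-\epsilon)h$.

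We write

$$t(\eta)=\big(\Delta^2/(\eta h^2)\big)^{\rho/(\rho+2)},\qquad t=t(\epsilon).$$

The symbol "poly" denotes a polynomial in $t$ and the input length. Note that $K\le t^3$. Algorithms are randomized and succeed with probability at least $2/3$. We treat Gaussian variables as exact, since rounding them to polynomially many bits affects only constants.

For a finite $T\subset\mathbb R^d$, let $w(T)$ be the shortest vector satisfying $\langle w,x\rangle\ge1$ for all $x\in T$, when one exists. Thus $w(D(S))$ is the ordinary SVM solution for $S$, and its norm is $1/h(S)$. Since $w(T)$ is the projection of the origin onto a convex set, every feasible $v$ satisfies

$$\|v-w(T)\|^2\le\|v\|^2-\|w(T)\|^2.\tag{1}$$

We use the randomized Exponential Time Hypothesis (ETH) in the following standard form (Impagliazzo et al., 2001; Tovey, 1984). For some $c_0>0$, no $O(2^{c_0m})$-time algorithm decides satisfiability of $m$ clauses, where each clause has at most three literals and each variable occurs in at most three clauses.

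## 3 The Hardness in Low Doubling Dimension

### 3.1 The Regular Model

**Theorem 1.** *Under ETH there is an absolute constant $c>0$ such that, for every fixed $\rho$, the one-class problem in the regular model cannot be solved in time $2^{c\rho t}\,\mathrm{poly}$. This holds even when (a) $\epsilon=1/2$, and even when (b) $h=\Delta/2$. Moreover, deciding whether $h_{opt}>0$ is NP-hard for $\rho=1$.*

We first turn a graph $G=(V,E)$ into a point set. Take orthonormal vectors $e_0$ and $e_v$ for $v\in V$, and put

$$y_v=8e_v-7e_0\quad(v\in V),\qquad y_{uv}=5e_0-4e_u-4e_v\quad(uv\in E).$$

Vertex and edge constraints of this kind are classical (Höffgen et al., 1995; Diakonikolas et al., 2019). The new step is to displace them.

Let $M=|V|+|E|$ and $H=\lceil(\log_2M)/\rho\rceil$. Assign the elements $j\in V\cup E$ to distinct leaves of a complete $2^\rho$-ary tree of height $H$. Give each node $\nu$ a new coordinate vector $f_\nu$. If $\nu_i(j)$ is the ancestor of $j$ at height $i$, define

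$$\tau_j=32\sum_{i=0}^H2^if_{\nu_i(j)},\qquad p_j=y_j+\tau_j,\qquad q_j=e_0-\tau_j.$$

The one-class instance is $P_G=\{p_j,q_j: j\in V\cup E\}$. Since $\|y_j\|\le11$ and $\|\tau_j\|\le37\cdot2^H$, every point has norm at most

$$R:=48\cdot2^H\le96M^{1/\rho}.$$

**Lemma 1.**

1. *Every subset of $P_G$ has doubling dimension at most $\rho$.*
2. *If $G$ has an independent set of size $N$, then one can remove $|V|-N$ points and obtain width at least $1/\sqrt{N+1}$.*
3. *If removing $z'$ points leaves a set whose convex hull misses the origin, then $G$ has an independent set of size at least $|V|-z'$.*

*Proof.* **(1)** Place the points $p_j$ in one copy of the tree and the points $q_j$ in another. Join the copies under a root of height $H+1$. Let $\Lambda_i=2048(4^i-1)/3$.

Two points whose lowest common ancestor has height $i\le H$ have squared distance in $[\Lambda_i,\Lambda_i+484]$. For points in different copies, the squared distance is at least $\|\tau_j+\tau_{j'}\|^2\ge\Lambda_{H+1}$. Also,

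$$\Lambda_i=4\Lambda_{i-1}+2048\ge4(\Lambda_{i-1}+484).$$

Let $p\in X\subseteq P_G$, and suppose $X\cap\mathbb B(p,2r)$ has at least two points. Let $\nu$ be their lowest common ancestor, of height $i$. One of them lies under a different child of $\nu$ than $p$ does, so $4r^2\ge\Lambda_i$. Hence the points under each child of $\nu$ have diameter at most $r$. One ball per child suffices.

**(2)** Let $I$ be the independent set, and remove $p_v$ for $v\notin I$. The vector $w=e_0+\sum_{v\in I}e_v$ has inner product at least $1$ with every remaining point, and $\|w\|^2=N+1$.

**(3)** For every edge $uv$,

$$(p_u+q_u)+(p_v+q_v)+2(p_{uv}+q_{uv})=0.$$

So one of these six points is removed. Map each removed point to its vertex, or to one endpoint of its edge. The image is a vertex cover of size at most $z'$. ∎

*Proof (of Theorem 1).* Take a formula with $m$ clauses as in Section 2. To obtain the factor $\rho$, we use the standard device of grouping (cf. Traxler, 2008). Let $s=\lceil\rho\rceil$, and divide the clauses into $N=\lceil m/s\rceil$ groups of size at most $s$.

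For each group, create a vertex for every assignment of its variables that satisfies its clauses. We may assume that each group has one. Join two vertices if they disagree on a variable. The resulting graph $G$ has an independent set of size $N$ exactly when the formula is satisfiable.

A group has at most $8^s$ vertices and shares variables with at most $6s$ other groups. Hence $M\le N(6s+2)64^s\le N\cdot512^s$. Since $s\le2\rho$, we get $R=O(N^{1/\rho})$, and so

$$(R^2N)^{\rho/(\rho+2)}=O(N),\qquad \rho N\le m+s,\tag{2}$$

with absolute constants. Set $z=|V|-N$ and $\Delta=2R$. By Lemma 1, $h_{opt}\ge1/\sqrt{N+1}$ if the formula is satisfiable, and $h_{opt}=0$ otherwise. This proves the NP-hardness claim.

**For (a),** take $h=1/\lceil\sqrt{N+1}\rceil$. Run the supposed algorithm for its stated time, and check whether its output has positive width. This decides the formula.

**For (b),** translate $P_G$ by $Rf$, where $f$ is a new coordinate vector. The instance remains $(\rho,\Delta)$-regular, and $h:=R\le h_{opt}$. If the formula is unsatisfiable, every remaining convex hull contains $Rf$, so $h_{opt}=R$. If it is satisfiable, take $w$ from Lemma 1(2). The direction $w/(N+1)+Rf$ shows that $h_{opt}^2\ge R^2+1/(N+1)$. With $\epsilon=1/(4R^2(N+1))$,

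$$(1-\epsilon)^2h_{opt}^2\ge(1-2\epsilon)(1+4\epsilon)R^2>R^2.$$

So a $(1-\epsilon)$-approximation again decides the formula.

In both cases $K=O(R^2N)$, and (2) gives $\rho t=O(m+s)$. A small enough absolute $c$ contradicts ETH. ∎

**Remark 1.** **(i)** Adding copies of one point $q_j$ preserves Lemma 1. Thus the theorem holds with $z/n$ below any fixed positive constant.

**(ii)** The randomized Gap-ETH gives a constant $\xi>0$ such that, for 3-SAT with bounded occurrences, time $2^{\Omega(m)}$ is needed to tell satisfiable formulas from those where at most $(1-\xi)m$ clauses can be satisfied (see Manurangsi, 2020). Use the construction in (a) with $s=1$. Then $M=O(m)$, $t=O(m)$ and $z\le6m$. In the negative case, positive width requires at least $z+\xi m>(1+\xi/7)z$ removals. So even $z'=\lfloor(1+\xi/7)z\rfloor$ requires time $2^{\Omega(t)}$, for every $\rho$.

### 3.2 The Poisoned Model

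An attacker who is free to use many dimensions can do more.

**Theorem 2.** *For $\rho=1$ and $z'=z$, the one-class problem in the poisoned model is W[1]-hard with parameter $t$. In particular, under ETH it has no $F(t)\,\mathrm{poly}$-time algorithm for any computable $F$.*

*Proof.* We reduce from finding a $k$-clique in a $k$-partite graph, which is W[1]-hard (Fellows et al., 2009). There are $k$ vertex classes and $\binom k2$ edge classes, all of which we may assume nonempty. Number them $1,\dots,\ell$, and put

$$B=\sum_{i=1}^\ell16^i,\qquad\theta=\frac1{16B^2}.$$

Give each vertex or edge $x$ its own coordinate vector $e_x$. Let $a_v=e_v$ for a vertex, and $a_{uv}=e_{uv}+\theta(e_u+e_v)$ for an edge. For $x$ in class $i$, set $\beta_x=4^i$ and include $(B+1)^i$ copies of $a_x/\beta_x$. Choose $z$ so that $\sum_i(B+1)^i$ of these points must remain.

For a set $Y$ of vertices and edges, let $B(Y)=\sum_{x\in Y}\beta_x^2$. Let $I(Y)$ be the sum of $\beta_v\beta_x$ over edges $x\in Y$ and their endpoints $v\in Y$. Note that $I(Y)\le B(Y)^2$.

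Let $I^*$ be the sum of $4^{i+j}$ over incident pairs of a vertex class $i$ and an edge class $j$. Put $A=B-2\theta I^*$. If $Y$ has one element in each class, then $I(Y)=I^*$ when $Y$ consists of the vertices and edges of a clique, and $I(Y)\le I^*-1$ otherwise.

**First, suppose there is a clique.** Keep the copies of its vertices and edges. Set $w_v=\beta_v$ on its vertices, $w_{uv}=\beta_{uv}-\theta(\beta_u+\beta_v)$ on its edges, and all other coordinates to zero. Then $\langle w,p\rangle=1$ for every kept point, and

$$\|w\|^2\le A+4\theta^2B^2=A+\theta/4.$$

Let $p_i$ be the kept point of class $i$. For $i<j$, we have $0.9\cdot4^{-i}\le\|p_i-p_j\|\le1.1\cdot4^{-i}$. Suppose a ball $\mathbb B(p_j,2r)$ contains at least two of these points, and let $i$ be the least index in it. Then $r\ge0.45\cdot4^{-i}$, so the balls of radius $r$ around $p_i$ and $p_{i+1}$ cover its points. Hence the kept set is $(1,1)$-regular.

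**Second, suppose there is no clique.** Let $X$ be the set of elements with a kept copy, and suppose $\langle w,a_x\rangle\ge\beta_x$ for all $x\in X$. We claim that $\|w\|^2\ge A+7\theta/4$. Since $A+2\theta\le B$, we may assume $\|w\|^2\le B$.

For $Y\subseteq X$, put $y=\sum_{x\in Y}\beta_xa_x$. Then

$$\|w\|^2\ge2\langle w,y\rangle-\|y\|^2\ge B(Y)-2\theta I(Y)-4\theta^2B(Y)^2.\tag{3}$$

If $B(X)>B$, some $Y\subseteq X$ has $B+1\le B(Y)\le2B$. Then (3) gives $\|w\|^2\ge B+\frac12-\theta>B$, a contradiction. So the numbers $c_i$ of elements of $X$ in class $i$ satisfy

$$\sum_ic_i16^i\le\sum_i16^i,\qquad\sum_ic_i(B+1)^i\ge\sum_i(B+1)^i.$$

In particular, every $c_i\le B$. Consider the largest $i$ with $c_i\ne1$, if there is one. The case $c_i\ge2$ violates the first inequality, and $c_i=0$ violates the second. Hence every $c_i=1$, and (3) with $Y=X$ proves the claim.

Finally, take $\Delta=1$, $\epsilon=\theta/(4B)$, and a rational $h$ with $A+\theta/4\le h^{-2}\le A+\theta/2$. Then $((1-\epsilon)h)^{-2}\le A+3\theta/2$, so the two cases are distinguished. These parameters depend only on $k$. ∎

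## 4 The Robust Optimization Defense

We first prove a sampling theorem for Gaussian directions, and then apply it in each model. In this section we rescale so that $h=1$, and hence $\Delta\ge1$.

### 4.1 A Gaussian Sampling Theorem

**Theorem 3.** *Let $S$ be $(\rho,\Delta)$-regular, $T\subseteq D(S)$ and $\eta\in(0,1]$. Suppose that either (i) $a=\sqrt\rho$, or (ii) $a\ge2$ and $|T|\le e^{a^2/2}\,t(\eta)$. Put*

$$\sigma^2=\frac{\eta}{2500\,a^2\,t(\eta)}.\tag{4}$$

*Then for a standard Gaussian vector $g$ and every $v\in\mathbb R^d$,*

$$\Pr\big[\,|\langle\sigma g-v,x\rangle|\le\eta\ \text{ for all }x\in T\,\big]\ge\exp\Big(-\frac{\|v\|^2}{2\sigma^2}-13\,t(\eta)\Big).$$

The proof follows the chaining method for Gaussian small-ball estimates (Talagrand, 1993), together with the standard shift argument (see Kuelbs and Li, 1993). We give it in full because we need the dependence on $\rho$.

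We use the inequality of Šidák (1967): centered jointly Gaussian variables $\xi_j$ satisfy

$$\Pr[\,|\xi_j|\le c_j\ \text{for all }j\,]\ge\prod_j\Pr[\,|\xi_j|\le c_j\,].$$

Call the negative logarithm of a probability its *cost*. If $\|x\|\le\ell$, the event $|\langle g,x\rangle|\le\alpha\ell$ has cost at most $1+\ln(1/\alpha)$ for $\alpha\le1$, and at most $2e^{-\alpha^2/2}$ for $\alpha\ge2$.

*Proof (of Theorem 3).* Write $s=t(\eta)$ and $r=\Delta s^{-1/\rho}$. Then $r^2=\eta s$, so $50a\sigma r=\eta$.

For each class $X$ of $S$, iterating Definition 2 gives sets $X_j\subseteq X$ of size at most $2^{\rho j}$ that cover $X$ at radius $\Delta2^{-j}$. For large $j$, the set $X_j$ contains every point of $X$. Link each point of $X_j$ to a nearest point of $X_{j-1}$. These level-$j$ links have length at most $\ell_j=2\Delta2^{-j}$. Let $J=\lfloor(\log_2s)/\rho\rfloor$, so that $2^{\rho J}\le s$ and $\ell_J\le4r$.

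**Coarse levels.** Require $|\langle g,x\rangle|\le4^{-i}\ell_{J-i}$ for each link $x$ of level $J-i$, where $0\le i<J$. Along a chain these bounds sum to at most $8r$. Their cost per class is at most

$$s\sum_{i\ge0}2^{-i}(1+i\ln4)\le5s.$$

Also require $|\langle g,x\rangle|\le r$ for the difference $x$ of the two roots. This costs at most $1+\ln s\le s$. Thus, at total cost at most $11s$, we have $|\langle g,p'-q'\rangle|\le17r$ for all level-$J$ points $p',q'$ of opposite classes.

**Fine levels in case (i).** Require $|\langle g,x\rangle|\le2\sqrt{\rho i}\,\ell_{J+i}$ for each link of level $J+i$, where $i\ge1$. Along a chain these bounds sum to at most $16\sqrt\rho\,r$. Their cost per class is at most $2s\sum_{i\ge1}(2/e^2)^{\rho i}\le s$.

**Fine levels in case (ii).** Each $x\in T$ is within $4r$ of a difference $x'=p'-q'$ as above. Require $|\langle g,x-x'\rangle|\le4ar$. The total cost is at most $2e^{-a^2/2}|T|\le2s$.

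In either case, with probability at least $e^{-13s}$ we have $|\langle g,x\rangle|\le50ar$ on $T$. Equivalently, $\sigma g$ lies in the symmetric set $W=\{y:|\langle y,x\rangle|\le\eta\text{ for all }x\in T\}$. A change of variables and symmetry give

$$\Pr[\sigma g\in v+W]=e^{-\|v\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1_W(\sigma g)\cosh(\langle v,g\rangle/\sigma)\big].$$

Since $\cosh\ge1$, the theorem follows. ∎

Both algorithms use the scales $\eta_i=2^{-i}$ for $2\le i\le L$, where $L$ is the least index with $\eta_L\le\epsilon/4$. Write $t_i=t(\eta_i)$. Since $t_{i+1}\ge2^{1/3}t_i$,

$$\sum_{j\le i}t_j\le5t_i,\qquad t_L\le8t.\tag{5}$$

### 4.2 The Noisy Trimming Approach

Let $\sigma_i$ be given by (4) with $\eta=\eta_i$ and $a=\sqrt\rho$. One run starts from $w_1=0$ and performs the following steps for $i=2,\dots,L$.

1. **Perturb.** Set $u_i=w_{i-1}+\sigma_ig_i$, with a fresh standard Gaussian vector $g_i$.
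2. **Trim.** Choose a set $S_i$ of $n-z$ points maximizing $\operatorname{gap}(u_i,S_i)$.
3. **Retrain.** Set $w_i=w(D(S_i))$. Abandon the run if $S_i$ is not separable.

Step 2 sorts both classes along $u_i$ and tries the $z+1$ ways of dividing the removals between them.

**Theorem 4.** *In the regular model, $S_L$ is a $(1-\epsilon)$-approximation with probability at least $2^{-O(\rho t)}$. Keeping the best of independent runs therefore solves the problem in time $2^{O(\rho t)}\,\mathrm{poly}$.*

*Proof.* Fix an optimal set $S^*$, and let $w^*=w(D(S^*))$. Then $\|w^*\|=1/h_{opt}\le1$. Call round $i$ *good* if $|\langle u_i-w^*,x\rangle|\le\eta_i$ for all $x\in D(P)$. In a good round,

$$\operatorname{gap}(w^*,S_i)\ge\operatorname{gap}(u_i,S_i)-\eta_i\ge\operatorname{gap}(u_i,S^*)-\eta_i\ge1-2\eta_i.$$

Hence $h(S_i)\ge(1-2\eta_i)h_{opt}$, and $v=w^*/(1-2\eta_i)$ is feasible in Step 3.

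The set $S_i$ need not equal $S^*$, and $u_i$ may be very far from $w^*$ in norm. Retraining nevertheless brings us close to $w^*$. By the optimality of $S^*$, we have $\|w_i\|\ge\|w^*\|$. So (1) and $\eta_i\le1/4$ give

$$\|v-w_i\|^2\le\|v\|^2-\|w^*\|^2\le(1-2\eta_i)^{-2}-1\le12\eta_i.$$

Also $\|v-w^*\|\le4\eta_i\le2\sqrt{\eta_i}$. Therefore $\|w_i-w^*\|^2\le30\eta_i$.

It follows that $\|w_{i-1}-w^*\|^2\le60\eta_i$ whenever all rounds before $i$ were good. This also holds for $i=2$. Apply Theorem 3(i) to $D(P)$, with shift $w^*-w_{i-1}$. Conditioned on such a history, round $i$ is good with probability at least

$$\exp\big(-30\eta_i/\sigma_i^2-13t_i\big)=\exp(-O(\rho t_i)).$$

By (5), all rounds are good with probability at least $\exp(-O(\rho t))$. In that case $h(S_L)\ge(1-\epsilon)h_{opt}$. ∎

### 4.3 The Centroid Approach

In the poisoned model we cannot control the noise on all of $P$. Instead, we sample violated constraints and hope that they are clean, following Ding and Xu (2015). The task is to reduce the number of such guesses from $O(K)$ to $O(t)$, without knowing the clean set.

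**Theorem 5.** *The problem in the poisoned model can be solved in time*

$$\Big(\frac{z'+1}{z'+1-z}\Big)^{O(t)}\mathrm{poly},$$

*with an absolute constant in the exponent. The base is $z+1$ for $z'=z$, and at most $1+1/\delta$ for $z'=\lfloor(1+\delta)z\rfloor$.*

We cut through centroids, as in Bertsimas and Vempala (2004) and in the Bayes point analysis of Gilad-Bachrach et al. (2004). We need two facts from Lovász and Vempala (2007).

- **(F1)** Under a log-concave density, every halfspace containing the centroid has probability at least $1/e$.
- **(F2)** Let a convex body in $\mathbb R^d$, given by a membership oracle, contain a known ball of radius $r_0$ and lie in $\mathbb B(0,R_0)$. The restriction of $N(0,\sigma^2I)$ to it can be sampled within total variation distance $\zeta$ in time polynomial in $d$, $R_0/r_0$, $R_0/\sigma$ and $1/\zeta$.

**Testing a unit vector $u$.** Sort $P^+$ as $p_1,p_2,\dots$ in increasing order along $u$, and $P^-$ as $q_1,q_2,\dots$ in decreasing order. For $0\le j\le z'$, let $x_j=p_{j+1}-q_{z'+1-j}$. Removing the first $j$ positive points and the first $z'-j$ negative points leaves gap $\langle u,x_j\rangle$. If one of these gaps is at least $1-\epsilon$, we have a solution and stop. Otherwise the test returns a uniformly random $x_j$.

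The $z'+1$ pairs are disjoint, and at most $z$ of them contain a point outside $C$. So the returned vector lies in $D(C)$ with probability at least $\pi=1-z/(z'+1)$.

**The algorithm.** Let $\sigma_i$ be given by (4) with $\eta=\eta_i$ and $a=6$, and let $\mu_i=N(0,\sigma_i^2I)$. Define

$$V_i(T)=\{y:\langle y,x\rangle\ge1-\eta_i\text{ for all }x\in T\}.$$

Start with $T=\emptyset$ in phase $i=2$, and repeat the following steps.

1. Let $m$ be the centroid of $\mu_i$ restricted to $V_i(T)$. Compute $\hat m$ with $\|\hat m-m\|\le\eta_i/\Delta$.
2. Test $\hat m/\|\hat m\|$, or any unit vector if $\hat m=0$. Unless the test stops, it returns a vector $x$.
3. If $\langle\hat m,x\rangle\le1-2\eta_i$, add $x$ to $T$. Otherwise move to phase $i+1$.

**Lemma 2.** *If every returned vector lies in $D(C)$, the algorithm stops after $O(t)$ tests.*

*Proof.* Since $T\subseteq D(C)$, we have $\|w(T)\|\le1$. In phase $i$, write $\eta=\eta_i$, $\sigma=\sigma_i$ and $\Phi=-\ln\mu_i(V_i(T))$. Assume for now that $|T|\le e^{18}t_i$. We claim that

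$$(1-\eta)^2\|w(T)\|^2\le\|m\|^2\le2\sigma^2\Phi\le\|w(T)\|^2+\eta.\tag{6}$$

The first inequality holds because $m\in V_i(T)$. The second follows from Jensen's inequality:

$$e^{\|m\|^2/\sigma^2}\le\mathbb E_{\mu_i}\big[e^{\langle m,y\rangle/\sigma^2}\,\big|\,y\in V_i(T)\big]\le e^{\Phi+\|m\|^2/(2\sigma^2)}.$$

The third is Theorem 3(ii) with shift $w(T)$, together with $26\sigma^2t_i\le\eta$.

**Changing phase.** If Step 3 ends the phase, then

$$1-2\eta<\langle\hat m,x\rangle<(1-\epsilon)(\|m\|+\eta).$$

By (6), $\|m\|\le1+\eta$, so this forces $\epsilon<4\eta$. Thus the algorithm never goes past phase $L$. The same inequality gives $\|m\|>1-3\eta$, and then (6) gives $\|w(T)\|^2\ge1-7\eta$. Hence every phase $i$ starts with $\|w(T)\|^2\ge1-14\eta_i$. For $i=2$ this bound is trivial.

**Within a phase.** By (6), the quantity $2\sigma^2\Phi$ starts at no less than $1-16\eta$ and never exceeds $1+\eta$. So $\Phi$ increases by at most $17\eta/(2\sigma^2)=765000\,t_i$.

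When $x$ is added, $\|x\|\le\Delta$ implies $\langle m,x\rangle\le1-\eta$. By (F1), the addition increases $\Phi$ by at least $-\ln(1-1/e)>0.4$. So phase $i$ makes at most $2\cdot10^6t_i$ additions, and (5) gives $|T|\le10^7t_i$.

Since $10^7t_i+1\le e^{18}t_i$, the assumption on $|T|$ still holds after the next step. It therefore holds throughout, by induction. The number of tests is at most $10^7t_L+L=O(t)$. ∎

*Proof (of Theorem 5).* We first implement Step 1 on a run in which all returned vectors lie in $D(C)$. The set $V_i(T)$ contains the ball $\mathbb B(w(T),\eta_i/\Delta)$. By (6), its Gaussian measure is at least $\exp(-1/\sigma_i^2)$. All of $\Delta$, $1/\eta_i$ and $1/\sigma_i$ are polynomially bounded in $t$.

By the Gaussian tail bound, intersecting $V_i(T)$ with a large enough ball of polynomial radius moves its centroid by at most $\eta_i/(2\Delta)$. Averaging polynomially many samples from (F2) then implements Step 1, with failure probability at most $1/(10Q)$. Here $Q=O(t)$ is the bound from Lemma 2.

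Cut off each run after the resulting polynomial time. A run succeeds if all its centroid estimates are accurate and all its returned vectors lie in $D(C)$. This has probability at least $(1-1/(10Q))^Q\pi^Q\ge0.9\,\pi^Q$. So $O(\pi^{-Q})$ independent runs suffice. ∎

**Remark 2.** **(i)** Both algorithms can be run from the Gram matrix. The proof of Theorem 3 uses only the diameter bound and the nets $X_j$, which a $\lambda$-Lipschitz feature map preserves with $\Delta$ replaced by $\lambda\Delta$. Hence Theorems 4 and 5 apply to kernels such as the RBF kernel, with $\rho$ measured in the input space.

**(ii)** By Theorems 1 and 5, under ETH the leading factor $\rho$ is the price of removing no extra point. It is necessary for $z'=z$ and absent for $z'=2z$.

## 5 Discussion

Low doubling dimension does not make SVM with outliers polynomial, but it reduces the exponent from $K$ to $K^{\rho/(\rho+2)}$ for each fixed $\rho$. In the regular model, the dependence on dimension, margin and accuracy is now determined under ETH. Our results are theoretical: the constants are large, and we have not tested the algorithms.

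Two questions remain for the poisoned model. For $z'=z$, is the exponent in $(z+1)^{O(t)}$ optimal? Theorem 2 excludes only fixed-parameter algorithms. Also, what is the smallest ratio $z'/z$ achievable in polynomial time, as a function of $\rho$ and $\Delta/h$?

## References

- K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.
- S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.
- D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.
- B. Biggio, B. Nelson and P. Laskov. Poisoning attacks against support vector machines. *ICML*, 2012.
- B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.*, 1997.
- I. Diakonikolas, D. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
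- H. Ding. A sub-linear time framework for geometric optimization with outliers in high dimensions. *ESA*, 2020.
- H. Ding and J. Xu. Random gradient descent tree: a combinatorial approach for SVM with outliers. *AAAI*, 2015.
- H. Ding, F. Yang and J. Huang. Defending SVMs against poisoning attacks: the hardness and DBSCAN approach. *UAI*, 2021. arXiv:2006.07757.
- M. Fellows, D. Hermelin, F. Rosamond and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.*, 2009.
- B. Gärtner and M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.
- R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.
- S. Har-Peled, D. Roth and D. Zimak. Maximum margin coresets for active and noise tolerant learning. *IJCAI*, 2007.
- K.-U. Höffgen, H. U. Simon and K. Van Horn. Robust trainability of single neurons. *J. Comput. Syst. Sci.*, 1995.
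- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- M. Jagielski, A. Oprea, B. Biggio, C. Liu, C. Nita-Rotaru and B. Li. Manipulating machine learning: poisoning attacks and countermeasures for regression learning. *IEEE S&P*, 2018.
- J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 1993.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020.
- S. Mendelson. On the size of convex hulls of small sets. *JMLR*, 2001.
- A. Munteanu, S. Omlor and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
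- M. Talagrand. New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.*, 1993.
- C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 1984.
- P. Traxler. The time complexity of constraint satisfaction. *IWPEC*, 2008.
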